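# ONE INDEFINITE ORBIT DECIDES THE Q-PROPERTY OF A MULTIPLICATIVE TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real matrix of order $n\ge 2$, and let $Q_0$ be a real symmetric indefinite matrix of the same order. It is shown that $A$ is positive or negative definite if the semidefinite linear complementarity problem for $AXA^T$ is solvable for every $Q$ orthogonally similar to $Q_0$. In particular, the Householder reflections, a set of dimension $n-1$, decide the Q-property for all $A$. No set of smaller Hausdorff dimension does so.

**Key words.** Semidefinite complementarity, Multiplicative transformations, Q-property, Orthogonal orbits.

**AMS subject classifications.** 90C33, 15A22, 15A63.

## 1. Introduction.

Fix $n\ge2$. Denote the real symmetric $n\times n$ matrices by $S^n$, and write $X\succeq0$ when $X\in S^n$ is positive semidefinite. Each $A\in\mathbb R^{n\times n}$ defines a multiplicative transformation $M_A(X):=AXA^T$ on $S^n$. For $Q\in S^n$, the semidefinite linear complementarity problem $\mathrm{SDLCP}(M_A,Q)$ asks for an $X$ with
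$$X\succeq0,\qquad Y:=AXA^T+Q\succeq0,\qquad XY=0 .$$
If there is a solution for every $Q$, then $M_A$ is said to have the Q-property. We call $A$ *definite* if $x^TAx$ is positive for all real $x\neq0$, or negative for all real $x\ne0$. Symmetry of $A$ is not required.

Unique solvability is described by the following theorem; see [2], [6] and [1, Theorem 1.2].

**Theorem 1.1.** *A real square matrix $A$ is definite if and only if $\mathrm{SDLCP}(M_A,Q)$ has exactly one solution for each $Q\in S^n$.*

Sampangi Raman [9] showed that for symmetric $A$, the Q-property already implies definiteness. Balaji and Parthasarathy [1, Theorem 2.18] extended this to normal $A$ and left the general case open. Theirs is the closest earlier result to ours. More recently, Sivakumar [10] determined the rank one matrices $A$ for which every feasible problem is solvable.

The unsolvable problems in [1] are obtained through a congruence that depends on $A$, so the eigenvalues of $Q$ are not controlled. In this paper we show that these eigenvalues can be prescribed in advance, provided that one is positive and one is negative. If $A$ is any real matrix that is not definite, normal or not, then some $Q$ with the prescribed eigenvalues gives an unsolvable problem (Theorem 2.16). Thus it is enough to check the matrices $I-2uu^T$ with $|u|=1$. They form a set of dimension $n-1$ in a space of dimension $n(n+1)/2$, and the dimension $n-1$ is the least possible (Theorem 2.18).

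The proof compares the signs of the form $Q$ on the right and left null vectors of $Q-\lambda A$. Solvability gives a one-sided relation between these signs, while averaging over the orbit shows that they have the same distribution. Three of the ideas used come from other subjects. The signs of an indefinite form on invariant subspaces belong to the Pontryagin–Krein theory; see [8]. Distributions of quadratic forms on the sphere have been studied as numerical shadows [5], [7]. Integration over a manifold of matrices and their eigenvectors is in the spirit of Dedieu and Shub [4].

We use the following notation. The Euclidean norm is $|\cdot|$, the unit sphere of $\mathbb R^n$ is $\Omega$, and $H:=(A+A^T)/2$. A symmetric matrix is *indefinite* if it has a positive and a negative eigenvalue; it may be singular. The *form $Q$* is the function $x\mapsto x^TQx$. Transposition never includes complex conjugation.

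We also use standard facts about semialgebraic sets [3, Chapters 2 and 9]. They are closed under projections and Boolean operations. Each is a finite union of smooth submanifolds, which can be chosen so that a given polynomial map has constant rank on each of them. The dimension of the set is the largest dimension of these submanifolds. Consequently, if the image of the set under a polynomial map has dimension at most $s$ and the fibres have dimension at most $t$, then the set has dimension at most $s+t$. A negative bound on the dimension means that the set is empty.

## 2. Main Results.

We start with some terminology.

**Definition 2.1.** Let $\mathcal E\subseteq S^n$. We say that $M_A$ is *solvable on $\mathcal E$* if $\mathrm{SDLCP}(M_A,Q)$ has a solution for each $Q\in\mathcal E$. We call $\mathcal E$ a *test set* if every $A\in\mathbb R^{n\times n}$ for which $M_A$ is solvable on $\mathcal E$ is definite.

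**Definition 2.2.** From now on, $Q_0\in S^n$ is a fixed indefinite matrix. Its *orbit* is
$$\mathcal O:=\{UQ_0U^T:\ U^TU=I\}.$$
This is a compact smooth manifold, and we denote its dimension by $D$. Its tangent vectors at $Q$ are the matrices $\dot Q=KQ-QK$ with $K$ real and skew-symmetric.

**Example 2.3.** If $Q_0=\mathrm{diag}(-1,1,\dots,1)$, then $\mathcal O=\{I-2uu^T:u\in\Omega\}$ and $D=n-1$.

**Definition 2.4.** For $Q\in S^n$ and real $\lambda\neq0$, put
$$R:=\ker(Q-\lambda A),\qquad L:=\ker(Q-\lambda A^T),\qquad m:=\dim R=\dim L .$$
We write $R(Q,\lambda)$, $L(Q,\lambda)$ and $m(Q,\lambda)$ when the arguments need to be shown. For $x,y\in\mathbb C^n$, put $G(x,y):=xy^T+yx^T$.

**Proposition 2.5.**

1. *If $M_A$ is solvable on $\mathcal O$, then $A$ is nonsingular.*
2. *Let $x,z\in\Omega$ satisfy $x^TAx=z^TQ_0z=0$, $Ax\ne0$ and $Q_0z\neq0$. For each of the two numbers $\lambda=\pm|Q_0z|/|Ax|$, there is a $Q\in\mathcal O$ with $Qx=\lambda Ax$.*
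3. *Let $Q\in\mathcal O$ and $x,y\in\mathbb C^n$. Then $y^T\dot Qx=0$ for all tangent vectors $\dot Q$ at $Q$ if and only if $Q$ commutes with $G(x,y)$.*

*Proof.* If $A^Tv=0$ with $v\ne0$, choose $Q\in\mathcal O$ with $v^TQv<0$. Then $AXA^T+Q$ is never positive semidefinite. This proves item 1.

The pairs $(z,Q_0z)$ and $(x,\lambda Ax)$ have the same Gram matrix, so an orthogonal $U$ maps the first to the second. Then $Q=UQ_0U^T$ satisfies item 2.

Finally, let $G=G(x,y)$. We have $2y^T(KQ-QK)x=\operatorname{tr}\big(K(QG-GQ)\big)$, and $QG-GQ$ is skew-symmetric. Item 3 follows. □

Since $Q_0$ is indefinite, a vector $z$ as in item 2 always exists. The next lemma contains all that the proof of Theorem 2.16 needs from the complementarity condition.

**Lemma 2.6.** *Let $A$ be nonsingular, let $X$ solve $\mathrm{SDLCP}(M_A,Q)$, and let $V$ be the range of $X$.*

1. *We have $QV\subseteq AV$. The form $Q$ is negative on $V\setminus\ker Q$ and positive on $(AV)^\perp\setminus\ker Q$.*
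2. *For each real $\lambda\ne0$ there are subspaces $R_-\subseteq R$ and $L_+\subseteq L$ such that the form $Q$ is negative definite on $R_-$, positive definite on $L_+$, and*
$$\dim R_-+\dim L_+\ge m. \tag{2.1}$$

*Proof.* Let $Y=AXA^T+Q$. If $v\in V$, then $Yv=0$, so $Qv=-AXA^Tv\in AV$. Hence $v^TQv=-(A^Tv)^TX(A^Tv)\le0$, and equality forces $Qv=0$. If $w\in(AV)^\perp$, then $XA^Tw=0$, so $Qw=Yw$. Hence $w^TQw\ge0$, and equality forces $Qw=0$. This proves item 1.

Put $R_-:=R\cap V$ and $L_+:=L\cap(AV)^\perp$. Since $\lambda A$ is nonsingular, $R$ and $L$ meet $\ker Q$ only in $0$. So item 1 gives the asserted signs.

The matrix $N:=Q-\lambda A$ maps $V$ into $AV$. It therefore induces a map
$$\bar N:\mathbb R^n/V\to\mathbb R^n/AV$$
between spaces of equal dimension. The space $R/R_-$ embeds in $\ker\bar N$. The cokernel of $\bar N$ has the same dimension as $(AV+\operatorname{range}N)^\perp=L_+$. Therefore $m-\dim R_-\le\dim L_+$. □

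**Lemma 2.7.** *If $M_A$ is solvable on $\mathcal O$ and $H$ is positive or negative semidefinite, then $A$ is definite.*

*Proof.* The matrix $A$ is nonsingular, and since $M_{-A}=M_A$ we may assume $H\succeq0$. Suppose that $x^TAx=0$ for some $x\in\Omega$. Proposition 2.5 gives $Q\in\mathcal O$ and $\lambda<0$ with $Qx=\lambda Ax$. For $y\in L$ we have $y^TQy=\lambda y^THy\le0$. Thus $L_+=0$, and (2.1) gives $R_-=R$. This is impossible, because $x\in R$ and $x^TQx=0$. □

It remains to exclude an indefinite $H$. For this we set aside finitely many values of $\lambda$.

**Definition 2.8.** Let $A$ be nonsingular. The set $\Lambda$ consists of $0$ and the real roots of the polynomials
$$\lambda\mapsto\det\big[(\lambda A-cI)^T(\lambda A-cI)-d^2I\big],$$
where $c+d$ and $c-d$ are eigenvalues of $Q_0$, possibly equal.

There are finitely many such polynomials, and each has leading coefficient $(\det A)^2$. So $\Lambda$ is finite.

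**Lemma 2.9.** *Let $A$ be nonsingular, $\lambda\in\mathbb R\setminus\Lambda$ and $Q\in\mathcal O$. If $x,y\in\mathbb C^n$ are nonzero, $Qx=\lambda Ax$ and $Qy=\lambda A^Ty$, then $Q$ does not commute with $G(x,y)$.*

*Proof.* Suppose that $Q$ commutes with $G=G(x,y)$. Then the range of $G$, which is the span of $x$ and $y$, is invariant under $Q$.

If $y$ is a multiple of $x$, it follows that $\lambda Ax=Qx=cx$ for an eigenvalue $c$ of $Q_0$. Taking $d=0$, we get $\lambda\in\Lambda$.

Otherwise, write $Qx=cx+\alpha y$ and $Qy=\alpha'x+c'y$. The matrix
$$QG=c\,xy^T+c'\,yx^T+\alpha\,yy^T+\alpha'\,xx^T$$
is symmetric, so $c=c'$. The eigenvalues of $Q$ on the span of $x$ and $y$ are then $c\pm d$, where $d^2=\alpha\alpha'$. Moreover,
$$(\lambda A-cI)x=\alpha y,\qquad(\lambda A-cI)^Ty=\alpha'x .$$
Hence $(\lambda A-cI)^T(\lambda A-cI)x=d^2x$, and again $\lambda\in\Lambda$. □

For a fixed $\lambda$, define two maps from $\mathcal O\times\Omega$ to $\mathbb R^n$ by
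$$F_\lambda(Q,x):=(Q-\lambda A)x,\qquad \widetilde F_\lambda(Q,x):=(Q-\lambda A^T)x .$$
Let $\mathcal W_\lambda$ and $\widetilde{\mathcal W}_\lambda$ be their zero sets. For $k\ge1$, put
$$\Sigma_k(\lambda):=\{Q\in\mathcal O:\ m(Q,\lambda)=k\}.$$

At a zero $(Q,x)$, the differential of $F_\lambda$ is $(\dot Q,\dot x)\mapsto\dot Qx+(Q-\lambda A)\dot x$, where $\dot x\perp x$. Since $x\in R$, the second term runs through the whole range of $Q-\lambda A$. By Proposition 2.5(3), therefore,
$$dF_\lambda(Q,x)\text{ is onto}\iff Q\text{ commutes with no }G(x,y),\ \ y\in L\setminus\{0\}. \tag{2.2}$$
The corresponding statement holds for $\widetilde F_\lambda$, with $R$ in place of $L$.

**Lemma 2.10.** *Let $A$ be nonsingular and $\lambda\in\mathbb R\setminus\Lambda$.*

1. *For $k\ge2$, $\dim\Sigma_k(\lambda)\le D-k-1$.*
2. *Zero is a regular value of $F_\lambda$ and $\widetilde F_\lambda$. Thus $\mathcal W_\lambda$ and $\widetilde{\mathcal W}_\lambda$, if nonempty, are compact manifolds of dimension $D-1$. In each of them, the points with $Q\in\Sigma_1(\lambda)$ form an open dense subset of full measure.*

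*Proof.* Suppose that item 1 fails. Then $\Sigma_k(\lambda)$ contains a nonempty smooth submanifold of codimension at most $k$ in $\mathcal O$. Let $\mathcal T$ be its tangent space at a point $Q$. Along a smooth curve in this submanifold the space $R$ has constant dimension, so each $x\in R$ extends to a smooth curve of null vectors. Differentiating $(Q-\lambda A)x=0$ gives
$$y^T\dot Qx=0\qquad(\dot Q\in\mathcal T,\ x\in R,\ y\in L).$$

Choose tangent vectors $\dot Q_1,\dots,\dot Q_k$ which, together with $\mathcal T$, span the tangent space of $\mathcal O$. Let $y_1,\dots,y_k$ be a basis of $L$. The function
$$x\mapsto\det\big[y_i^T\dot Q_jx\big]_{i,j=1}^k$$
is a homogeneous polynomial on the complexification of $R$. Since $k\ge2$, it vanishes at some $x\neq0$. So some nonzero $y$ in the complexification of $L$ satisfies $y^T\dot Q_jx=0$ for all $j$. Then $y^T\dot Qx=0$ for every tangent vector $\dot Q$. This contradicts Proposition 2.5(3) and Lemma 2.9.

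Regularity follows from (2.2) and Lemma 2.9. For $k\geq2$, the part of either zero set lying over $\Sigma_k(\lambda)$ has dimension at most $(D-k-1)+(k-1)=D-2$. The union of these parts is closed. Item 2 follows. □

For $Q\in\Sigma_1(\lambda)$, take unit vectors $x\in R$ and $y\in L$, and define
$$r(Q):=x^TQx,\qquad\ell(Q):=y^TQy .$$
These are well-defined continuous functions on $\Sigma_1(\lambda)$. The following lemma is the central step.

**Lemma 2.11.** *Let $A$ be nonsingular and $\lambda\in\mathbb R\setminus\Lambda$. There is a finite Borel measure $\nu$ on $\Sigma_1(\lambda)$, positive on nonempty relatively open sets, under which $r$ and $\ell$ have the same distribution.*

*Proof.* Give $\mathcal O$ and $\Omega$ their orthogonally invariant probability measures $dQ$ and $dx$. For any real $n\times n$ matrix $N$, the matrices $N^TN$ and $NN^T$ are orthogonally similar. Hence
$$|Nx|\ \text{ and }\ |N^Tx|\ \text{ have the same distribution on }\Omega. \tag{2.3}$$

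Put $T:=\lambda A$. For real $s$ and $t\neq0$, and with $\kappa=s/(2t)$, we have on $\Omega$
$$s\,x^TTx+t\,|Tx|^2=t\,|(T+\kappa I)x|^2-t\kappa^2 .$$
By (2.3), the distribution of the left side does not change when $T$ is replaced by $T^T$. This is also true for $t=0$. The distribution of a random vector is determined by the distributions of all linear combinations of its entries (the Cramér–Wold theorem). Therefore
$$(x^TTx,\,|Tx|^2)\ \text{ and }\ (x^TT^Tx,\,|T^Tx|^2)\ \text{ have the same distribution on }\Omega. \tag{2.4}$$

For $\varepsilon>0$, define measures on $\mathcal O\times\Omega$ by
$$\mu_\varepsilon:=\varepsilon^{-n}\mathbf 1_{\{|F_\lambda|<\varepsilon\}}\,dQ\,dx,\qquad
\widetilde\mu_\varepsilon:=\varepsilon^{-n}\mathbf 1_{\{|\widetilde F_\lambda|<\varepsilon\}}\,dQ\,dx .$$
They have two properties.

(a) *Their marginals on $\mathcal O$ are equal.* To see this, fix $Q$ and apply (2.3) to $N=Q-T$.

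(b) *The function $x^TQx$ has the same distribution under both.* Indeed, let $\phi:\mathbb R\to\mathbb R$ be continuous. For $x\in\Omega$ and $v\in\mathbb R^n$, put
$$h(x,v):=\int_{\mathcal O}\phi(x^TQx)\,\mathbf 1_{\{|Qx-v|<\varepsilon\}}\,dQ .$$
Invariance of $dQ$ gives $h(Ux,Uv)=h(x,v)$ for all orthogonal $U$. So $h(x,v)$ depends only on $x^Tv$ and $|v|^2$. By (2.4), $\int_\Omega h(x,Tx)\,dx=\int_\Omega h(x,T^Tx)\,dx$, which is (b).

By Lemma 2.10, the components of $F_\lambda$ can be used as $n$ of the local coordinates near each point of $\mathcal W_\lambda$. Compactness and a partition of unity then show that, as $\varepsilon\to0$, $\mu_\varepsilon$ converges weakly to a finite measure $\mu$ on $\mathcal W_\lambda$ with a smooth positive density. In the same way, $\widetilde\mu_\varepsilon$ converges to such a measure $\widetilde\mu$ on $\widetilde{\mathcal W}_\lambda$. Properties (a) and (b) can be tested with continuous functions, so they hold for $\mu$ and $\widetilde\mu$.

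Let $\nu$ be the common marginal. By Lemma 2.10(2), it is concentrated on $\Sigma_1(\lambda)$ and is positive on the nonempty relatively open subsets of that set. Over $\Sigma_1(\lambda)$, the function $x^TQx$ equals $r(Q)$ on $\mathcal W_\lambda$ and $\ell(Q)$ on $\widetilde{\mathcal W}_\lambda$. The result now follows from (b). □

In the next two proofs we use the fact that the condition "the form $Q$ is positive definite on $L(Q,\lambda)$" is open in $(Q,\lambda)$. Indeed, let $(Q_j,\lambda_j)\to(Q,\lambda)$, and let $y_j\in L(Q_j,\lambda_j)$ be unit vectors with $y_j^TQ_jy_j\le0$. Any limit point $y$ is a unit vector in $L(Q,\lambda)$ with $y^TQy\le0$.

**Lemma 2.12.** *Suppose that $M_A$ is solvable on $\mathcal O$. Let $Q\in\mathcal O$ and let $\lambda\ne0$ be real. If the form $Q$ is positive definite on $L$, then it is nonnegative on $R$.*

*Proof.* Call a triple $(Q,\lambda,x)$, with $\lambda\neq0$ and $(Q,x)\in\mathcal W_\lambda$, *mixed* if $x^TQx<0$ and the form $Q$ is positive definite on $L$. This is an open condition on such triples. We must show that no triple is mixed.

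First let $\lambda\notin\Lambda$. On $\Sigma_1(\lambda)$, inequality (2.1) says that $\ell\le0$ implies $r<0$. Together with Lemma 2.11, this gives
$$\nu\{\ell<0\}=\nu\{r<0\}=\nu\{\ell\le0\}+\nu\{r<0<\ell\}.$$
Since $\nu$ is finite, the open set $\{r<0<\ell\}$ has measure zero, and hence it is empty. By the density statement in Lemma 2.10(2), there is no mixed triple with $\lambda\notin\Lambda$.

Now let $(Q,\lambda,x)$ be any mixed triple. For a unit vector $y\in L$ and $G=G(x,y)$, direct expansion gives
$$x^T(QG-GQ)y=x^TQx-y^TQy<0 .$$
By (2.2), the differential of $F_\lambda$ at $(Q,x)$ is onto. The implicit function theorem then yields mixed triples $(Q',\lambda',x')$ for all $\lambda'$ near $\lambda$. Since $\Lambda$ is finite, this contradicts the previous paragraph. □

Suppose now that $H$ is indefinite. Then
$$\Gamma:=\{x\in\Omega:\ x^THx=0,\ Hx\ne0\}$$
is a nonempty manifold of dimension $n-2$, and the form $H$ takes both signs near each of its points. Define
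$$\mathcal Z:=\{(Q,\lambda,x)\in\mathcal O\times(\mathbb R\setminus\{0\})\times\Gamma:\ Qx=\lambda Ax\}.$$
If $A$ is nonsingular, then $\mathcal Z$ is nonempty by Proposition 2.5(2).

**Lemma 2.13.** *Suppose that $M_A$ is solvable on $\mathcal O$ and $H$ is indefinite. Let $(Q,\lambda,x)\in\mathcal Z$.*

1. *The form $Q$ is not identically zero on $R$. In particular, $m\ge2$.*
2. *We have $\lambda\in\Lambda$.*

*Proof.* Note that $Qx\ne0$ and $x^TQx=0$. We first claim that, with $x$ fixed, the differential of $(Q,\lambda)\mapsto Qx-\lambda Ax$ is onto $\mathbb R^n$.

Let $y$ be orthogonal to its range. Then $Q$ commutes with $G=G(x,y)$, and $y^TQx=\lambda y^TAx=0$. Hence $GQx=0$, and so
$$0=QGQx=GQ^2x=(y^TQ^2x)\,x+|Qx|^2y .$$
Thus $y=tx$ for some $t$. Substituting this in the same equation gives $2t|Qx|^2x=0$, so $y=0$. This proves the claim. In particular, $\mathcal Z$ is a manifold of dimension $(D+1)+(n-2)-n=D-1$.

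Suppose that the form $Q$ vanishes on $R$. By (2.1) it is positive definite on $L$. Take $x'\in\Omega$ close to $x$ with $\lambda\,x'^THx'<0$. By the claim and the implicit function theorem, there is a pair $(Q',\lambda')$ close to $(Q,\lambda)$, with $Q'\in\mathcal O$, such that $Q'x'=\lambda'Ax'$. Then $x'^TQ'x'<0$, while the form $Q'$ is positive definite on $L(Q',\lambda')$. This contradicts Lemma 2.12. Since $x\in R$ and $x^TQx=0$, we also get $m\ge2$. This proves item 1.

The part of $\mathcal Z$ where $\lambda\notin\Lambda$ is open in $\mathcal Z$, so it is empty or has dimension $D-1$. For $k\ge2$, Lemma 2.10(1) shows that the pairs $(Q,\lambda)$ with $\lambda\notin\Lambda$ and $m(Q,\lambda)=k$ form a semialgebraic set of dimension at most $D-k$. By item 1, a nonempty fibre of $\mathcal Z$ over such a pair lies in the zero set of a nonzero quadratic form on the unit sphere of $R$. So the fibre has dimension at most $k-2$. The part of $\mathcal Z$ in question thus has dimension at most $D-2$, and it must be empty. □

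**Lemma 2.14.** *Suppose that $M_A$ is solvable on $\mathcal O$ and $H$ is indefinite. Then $A^TA$ and $Q_0^2$ are positive multiples of $I$.*

*Proof.* By Proposition 2.5(2) and Lemma 2.13(2),
$$\pm\,|Q_0z|/|Ax|\in\Lambda \tag{2.5}$$
for all $x\in\Gamma$ and all $z\in\Omega$ with $z^TQ_0z=0$ and $Q_0z\ne0$.

Let $q_1,\dots,q_n$ be the eigenvalues of $Q_0$. The values of $|Q_0z|^2$ on $\{z\in\Omega:z^TQ_0z=0\}$ form the interval
$$\Big\{\sum t_iq_i^2:\ t_i\ge0,\ \sum t_i=1,\ \sum t_iq_i=0\Big\}.$$
It contains $-q_iq_j$ whenever $q_i>0>q_j$, and it contains $0$ if $Q_0$ is singular. By (2.5) with $x$ fixed, the interval is a single point. So $Q_0$ has exactly two distinct eigenvalues, say $a>0$ and $-b<0$. Thus
$$Q^2=(a-b)Q+abI\qquad(Q\in\mathcal O). \tag{2.6}$$
Moreover, for each $x\in\Gamma$ and each of the numbers $\lambda=\pm\sqrt{ab}/|Ax|$, there is a point $(Q,\lambda,x)\in\mathcal Z$.

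If $n=2$, Lemma 2.13(1) gives $Q=\lambda A$ at these points. So $\lambda A$ and $-\lambda A$ both belong to $\mathcal O$. Hence $a=b$, and the result follows.

Let $n\ge3$. In suitable linear coordinates $x=(u,v,w)$, we have $x^THx=|u|^2-|v|^2$, where the variable $w$ may be absent. The cone $\mathcal C:=\{|u|=|v|\}$ has a connected image in projective space. Indeed, if $w$ is present, each point can be joined within this image to the projective subspace $u=v=0$. If $w$ is absent, the image is a product of two spheres modulo a common sign, and one of the spheres is connected because $n\geq3$.

The set $\Gamma$ is dense in $\mathcal C\cap\Omega$, and by (2.5) the function $|Ax|$ takes finitely many values on $\Gamma$. Therefore $|Ax|^2$ is a constant $\alpha>0$ on $\mathcal C\cap\Omega$.

The quadratic form $g(x):=|Ax|^2-\alpha|x|^2$ thus vanishes on $\mathcal C$. Changing the signs of $u$, $v$ and $w$ separately shows that $g$ has no terms mixing two of these groups of variables. Taking $u=v=0$ shows that it has no terms in $w$ alone. Finally, $g(u,0,0)=-g(0,v,0)$ whenever $|u|=|v|$. So $g$ is a multiple of $|u|^2-|v|^2$, that is,
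$$A^TA=\alpha I+\beta H\quad\text{for some real }\beta. \tag{2.7}$$

Take $(Q,\lambda,x)\in\mathcal Z$ with $\lambda=\pm\sqrt{ab/\alpha}$. By Lemma 2.13(1), there is a $\xi\in R$ with $\xi^TQ\xi=\lambda\,\xi^TH\xi\ne0$. Substituting (2.6) and (2.7) in $|Q\xi|^2=\lambda^2|A\xi|^2$, we obtain
$$(a-b)\,\xi^TQ\xi=\lambda\beta\,\xi^TQ\xi .$$
So $a-b=\lambda\beta$ for both signs of $\lambda$. Hence $a=b$ and $\beta=0$. □

The one remaining case is settled by means of nonreal eigenvalues.

**Lemma 2.15.** *If $A$ is orthogonal, $H$ is indefinite and $Q_0^2=I$, then $M_A$ is not solvable on $\mathcal O$.*

*Proof.* Suppose that it is solvable on $\mathcal O$. Let $Q\in\mathcal O$, and let $V$ be as in Lemma 2.6. Then $QV=AV$, so the orthogonal matrix $QA$ leaves $V$ and $V^\perp$ invariant. The form $Q$ is negative definite on $V$. It is positive definite on $(AV)^\perp=Q(V^\perp)$, and hence on $V^\perp$, because $Q^3=Q$. The real invariant plane of a simple nonreal eigenvalue of $QA$ lies in $V$ or in $V^\perp$. We conclude:

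$(*)$ *For every $Q\in\mathcal O$, the form $Q$ is definite on the real invariant plane of each simple nonreal eigenvalue of $QA$.*

We construct a matrix in $\mathcal O$ that violates $(*)$. Decompose $\mathbb R^n$ into mutually orthogonal $A$-invariant lines and planes, where $A$ acts on each plane as a rotation without real eigenvalues. On each summand $H$ is scalar. Choose two summands $E_1$ and $E_2$ on which these scalars have opposite signs. If $A$ has a real eigenvalue, choose $E_1$ to be a line.

Put $E:=E_1\oplus E_2$ and $A_E:=A|_E$. For $\sigma\in\{1,-1\}$, define $Q_E:=Q_1\oplus Q_2$ on $E$ as follows. If $E_i$ is a line, let $Q_i=\sigma A|_{E_i}$. If $E_i$ is a plane, let $Q_i$ be any reflection of that plane.

We check that $\sigma$ can be chosen so that the following two statements hold.

(a) There is a symmetric operator $Q_\perp$ on $E^\perp$ with $Q_E\oplus Q_\perp\in\mathcal O$.

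(b) Some symmetric operator $P$ on $E$ has the same eigenvalues as $Q_E$, with multiplicities, and satisfies $\det(PA_E-\sigma I)\neq0$.

*Two lines.* The eigenvalues of $Q_E$ are $1,-1$, so (a) holds. For (b), take $P=-Q_E$.

*A line and a plane.* The eigenvalues of $Q_E$ are $\tau,\tau,-\tau$, where $\tau=\sigma A|_{E_1}$. Since $n\ge3$, we can choose $\sigma$ so that $\tau$ is a multiple eigenvalue of $Q_0$. This gives (a). For (b), take $P=(-\tau)\oplus\tau I$.

*Two planes.* Here $A$ has no real eigenvalue. If $Q_0$ had a simple eigenvalue, then each $Q-\lambda A$ would be a rank one perturbation of one of the nonsingular matrices $\pm I-\lambda A$. This would give $m\le1$ on $\mathcal Z$, contrary to Lemma 2.13(1). So both eigenvalues of $Q_0$ are multiple, and (a) holds. For (b), take $P=I\oplus(-I)$.

In every case, $\sigma$ is a simple eigenvalue of $Q_iA|_{E_i}$ for $i=1,2$. Let $x_i\in E_i$ be corresponding eigenvectors. Then $x_i^TQ_ix_i=\sigma x_i^TAx_i$, and these two numbers have opposite signs. Thus $\sigma$ is a double eigenvalue of $Q_EA_E$, and the form $Q_E$ is indefinite on its eigenspace $\Pi$.

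By (b), the analytic function $U\mapsto\det(UQ_EU^TA_E-\sigma I)$ is not identically zero on the connected group $SO(E)$. Choose $U_j\to I$ at which it is nonzero, and put $P_j:=U_jQ_EU_j^T$. For large $j$, the orthogonal operator $P_jA_E$ has exactly two eigenvalues near $\sigma$. They differ from $\sigma$, so they form a nonreal conjugate pair. Their real invariant plane tends to $\Pi$, so the form $P_j$ is eventually indefinite on it.

These eigenvalues tend to $\sigma$ without being equal to it. Hence, for large $j$, they are not eigenvalues of the fixed operator $Q_\perp A|_{E^\perp}$. Then $P_j\oplus Q_\perp\in\mathcal O$ violates $(*)$. □

We can now prove the main theorem.

**Theorem 2.16.** *Let $n\ge2$, let $A\in\mathbb R^{n\times n}$, and let $Q_0\in S^n$ have at least one positive and at least one negative eigenvalue. The following conditions are equivalent.*

(i) *$A$ or $-A$ is positive definite.*

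(ii) *$\mathrm{SDLCP}(M_A,Q)$ has exactly one solution for each $Q\in S^n$.*

(iii) *$M_A$ has the Q-property.*

(iv) *$\mathrm{SDLCP}(M_A,UQ_0U^T)$ has a solution for each orthogonal matrix $U$.*

(v) *$\mathrm{SDLCP}(M_A,I-2uu^T)$ has a solution for each unit vector $u$.*

*Proof.* Theorem 1.1 gives (i) ⇒ (ii). Clearly (ii) implies (iii), and (iii) implies (iv) and (v). By Example 2.3, (v) is (iv) for a particular $Q_0$. So it suffices to prove (iv) ⇒ (i).

Assume (iv), and suppose that $H$ is indefinite. If $X$ solves $\mathrm{SDLCP}(M_A,Q)$ and $s,t>0$, then $ts^{-2}X$ solves $\mathrm{SDLCP}(M_{sA},tQ)$. By Lemma 2.14, we may therefore assume that $A$ is orthogonal and $Q_0^2=I$. This contradicts Lemma 2.15. Hence $H$ is semidefinite, and Lemma 2.7 gives (i). □

To show that the theorem is sharp, we use the matrices
$$A_{e,f}:=I-ee^T+fe^T-ef^T,$$
where $(e,f)$ is an orthonormal pair in $\mathbb R^n$. The symmetric part of $A_{e,f}$ is $I-ee^T$, so $A_{e,f}$ is not definite. Also, $A_{e,f}e=f$ and $A_{e,f}^Te=-f$. Any null vector of $A_{e,f}$ would be a multiple of $e$, so $A_{e,f}$ is nonsingular.

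**Lemma 2.17.** *Let $A=A_{e,f}$. If $\mathrm{SDLCP}(M_A,Q)$ has no solution, then $Qe\in\mathbb Rf$ and $f\in\operatorname{range}Q$.*

*Proof.* We approximate $A$ by definite matrices, a standard device in the Pontryagin–Krein theory [8]. Put $A_j:=A+j^{-1}I$. By Theorem 1.1, $\mathrm{SDLCP}(M_{A_j},Q)$ has a solution $X_j$. Let $V_j$ be its range, and let $Y_j=A_jX_jA_j^T+Q$.

A limit point of $(X_j)$ would solve $\mathrm{SDLCP}(M_A,Q)$, so the spectral norms $\|X_j\|$ tend to infinity. Passing to a subsequence, we may assume that $X_j/\|X_j\|\to\bar X$, and that the spaces $V_j$ have a fixed dimension and converge to a subspace $V$.

From $X_jY_j=0$ we get $\bar XA\bar XA^T=0$, and hence $\bar XA\bar X=0$. So $v^TAv=0$ on the range of $\bar X$, which forces $\bar X=ee^T$. Thus $e\in V$. Also $Y_j/\|X_j\|\to ff^T$ and $Y_jV_j=0$, so $f\perp V$. Lemma 2.6(1) gives $QV\subseteq AV$ in the limit.

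We can therefore write $Qe=Aw$ and $Qw=Aw'$ with $w,w'\in V$. Then
$$w^TAw=e^TQw=e^TAw'=-f^Tw'=0 .$$
So $w\in\mathbb Re$, and $Qe\in\mathbb Rf$.

Next, suppose that $f\notin\operatorname{range}Q$. As the problem is unsolvable, $Q\ne0$. Write $Q=BQ_1B^T$, where the columns of $B$ form an orthonormal basis of $\operatorname{range}Q$. For $z=Aw$ we have $z^TA^{-1}z=w^THw$, which is positive unless $z\in\mathbb Rf$. Hence $C:=B^TA^{-1}B$ is positive definite, and so is $C^{-1}$.

By Theorem 1.1, $\mathrm{SDLCP}(M_{C^{-1}},Q_1)$ has a solution $X_1$. Let $Y_1=C^{-1}X_1C^{-T}+Q_1$, and put
$$X:=A^{-1}BC^{-1}X_1C^{-T}B^TA^{-T}\succeq0 .$$
Then $Y:=AXA^T+Q=BY_1B^T\succeq0$ and $XY=A^{-1}BC^{-1}X_1Y_1B^T=0$. So $X$ is a solution, which is a contradiction. □

In particular, $\mathrm{SDLCP}(M_{A_{e,f}},Q)$ is solvable whenever $e^TQe\ne0$. This holds almost everywhere on $\mathcal O$. So "each" cannot be replaced by "almost every" in (iv) or (v) of Theorem 2.16. Our last result shows that indefiniteness of $Q_0$ is necessary, and that the dimension of the set in (v) cannot be lowered.

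**Theorem 2.18.** *Let $n\ge2$.*

1. *A subset of $S^n$ that is invariant under orthogonal similarity is a test set if and only if it contains an indefinite matrix.*
2. *Every test set has positive $(n-1)$-dimensional Hausdorff outer measure. Hence the least Hausdorff dimension of a test set is $n-1$, and it is attained by the Householder reflections.*

*Proof.* Sufficiency in item 1 follows from Theorem 2.16. For necessity, take a nonsingular $A$ that is not definite. If $Q\succeq0$, then $X=0$ is a solution. If $-Q\succeq0$, then $X=-A^{-1}QA^{-T}$ is a solution.

For item 2, let $\mathcal P$ be the manifold of orthonormal pairs $(e,f)$. Its dimension is $2n-3$. Consider the semialgebraic set
$$\mathcal I:=\{(Q,e,f)\in S^n\times\mathcal P:\ \mathrm{SDLCP}(M_{A_{e,f}},Q)\text{ has no solution}\}.$$

We claim that its fibre over each $Q$ has dimension at most $n-2$. The fibre over $0$ is empty. For $Q\ne0$, Lemma 2.17 leaves two possibilities. Either $e^TQe=0$, $Qe\neq0$ and $f=\pm Qe/|Qe|$, or else $e\in\ker Q$ and $f\in\operatorname{range}Q$. The pairs of the first kind form a set of dimension at most $n-2$. If $k=\dim\ker Q>0$, those of the second kind form a set of dimension $(k-1)+(n-k-1)=n-2$. This proves the claim.

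Split $\mathcal I$ into finitely many smooth manifolds on which the projection to $S^n$ has constant rank. By the constant rank theorem, $\mathcal I$ is covered by countably many smoothly parametrized pieces $\mathcal B\times(0,1)^t$. Here $\mathcal B$ is a submanifold of $S^n$, $t\le n-2$, and the projection to $S^n$ is the first coordinate.

Let $\mathcal E\subseteq S^n$ have $(n-1)$-dimensional Hausdorff measure zero. The product of a set of small diameter $\delta$ with $(0,1)^t$ is covered by $O(\delta^{-t})$ sets of diameter $O(\delta)$. Hence $(\mathcal B\cap\mathcal E)\times(0,1)^t$ has Hausdorff measure zero in dimension $n-1+t$, and therefore in dimension $2n-3$. Smooth maps and countable unions preserve such null sets. So the part of $\mathcal I$ over $\mathcal E$ projects to a null subset of $\mathcal P$.

Choose $(e,f)$ outside this subset. Then $M_{A_{e,f}}$ is solvable on $\mathcal E$, although $A_{e,f}$ is not definite. Thus $\mathcal E$ is not a test set. The last assertion follows from Example 2.3 and Theorem 2.16. □
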